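\documentclass{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{{\mathbb R}}

\begin{document}

\title{The full Newton step minimizes the worst-case optimality gap of a self-concordant function}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
We ask which step length of the Newton method leaves the smallest optimality gap, in the worst case over self-concordant functions with a given decrement $\rho<1$. We compute the worst-case gap exactly, for every admissible step length and in every dimension. The undamped step is optimal, and it leaves a gap of at most $-\rho^2-\log(1-\rho^2)$. As a consequence, no cone is worse than the orthant for the primal-dual predictor step from the central path.
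\end{abstract}

\section{Introduction}

This paper deals with the optimality gap that remains after one iteration of Newton's method on a self-concordant function. These functions underlie the interior-point methods of conic programming and are due to Nesterov and Nemirovskii \cite{NN}.

\begin{definition}
Let $D\subset\R^n$ be open and convex, and let $F:D\to\R$ be a $C^3$ function with positive definite Hessian. We call $F$ \emph{self-concordant} if
\begin{equation}\label{sc}
 |F'''(x)[h,h,h]|\le 2\,(F''(x)[h,h])^{3/2},\qquad x\in D,\ h\in\R^n,
\end{equation}
and \emph{strongly self-concordant} if moreover $F$ tends to $+\infty$ at the boundary of $D$.
\end{definition}

Throughout we write $\omega_*(t)=-t-\log(1-t)$ for $t<1$, and $\omega(t)=\omega_*(-t)$.

Ivanova and Hildebrand \cite{IH} showed that, at a point with Newton decrement $\rho$, the step length $\gamma=\frac1{1+\rho}$ from \cite{NN,GG} maximizes the guaranteed decrease of the function value. On their worst-case function, however, this step lands exactly on the minimizer. The decrease is small only because there is nothing more to gain. This suggests counting the decrease that a step \emph{misses}, and asking for the best step length under that criterion.

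We prove that for $\rho<1$ and $\gamma\rho<1$ the worst-case value of $F(x_{k+1})-\inf F$ is exactly
\[
 \omega_*\bigl(|1-\gamma|\rho+\gamma\rho^2\bigr).
\]
Thus any damping is harmful, even for $\rho$ close to $1$, and the optimal value is $\omega_*(\rho^2)$. The result does not need strong self-concordance.

The usual way to bound the gap is to estimate the new decrement $\rho_{k+1}$ and to apply the inequality $F(x_{k+1})-\inf F\le\omega_*(\rho_{k+1})$. For the full step the classical estimate is $\rho_{k+1}\le\rho^2/(1-\rho)^2$ \cite{Nesterov18}, which gives a finite bound only for $\rho<\frac12$. Hildebrand \cite{H} determined the worst-case decrement by optimal control. For step lengths below a critical value our upper bound follows from \cite[Theorem 4.1]{H}, but this range does not reach the full step. Nor can a better estimate of $\rho_{k+1}$ give our result. Already for $n=1$ the worst-case decrement exceeds $\rho^2$ for every step length, and for the full step it equals $4-\rho^2-4\sqrt{1-\rho^2}$, which is larger than $1$ for $\rho\ge0.811$ \cite[Section 2]{H}.

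Working with function values alone, the standard inequalities give the bound $2\omega_*(\rho)-\rho^2$ for the full step. It is of order $\rho^3$, whereas $\omega_*(\rho^2)$ is of order $\rho^4$. A recursion for the gap under the step $\frac1{1+\rho}$ is given in \cite[Theorem 3]{DN}. Performance estimation was applied to Newton's method in \cite{dKGT}, where the class is replaced by a larger one, and in \cite{RBHG}, where exact bounds on the decrement are obtained for univariate functions.

Section \ref{sec:problem} states the problem. Section \ref{sec:solution} solves it by means of an inequality that holds for an arbitrary next iterate. In Section \ref{sec:applications} we apply this inequality to composite problems and to conic programming.

\section{Problem statement}\label{sec:problem}

For $x\in D$ we use the local norms
\[
 \|h\|_x=\sqrt{F''(x)[h,h]},\qquad \|g\|_x^*=\sqrt{\langle g,(F''(x))^{-1}g\rangle}.
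\]
The Newton step of length $\gamma>0$ and the Newton decrement are given by
\begin{equation}\label{step}
 x_{k+1}=x_k-\gamma\,(F''(x_k))^{-1}F'(x_k),\qquad \rho=\|F'(x_k)\|_{x_k}^*.
\end{equation}
Let $\mathcal S$ be the class of self-concordant functions whose domain contains $x_k$ and $x_{k+1}$, and whose decrement at $x_k$ has a prescribed value $\rho>0$. We call $\gamma$ admissible if $\gamma\rho<1$. For strongly self-concordant functions the inclusion $x_{k+1}\in D$ is then automatic, because $D$ contains every $y$ with $\|y-x_k\|_{x_k}<1$ \cite[Theorem 2.1.1]{NN}. Longer steps may leave the domain.

Our problem is
\begin{equation}\label{minmax}
 \min_{0<\gamma<1/\rho}\ \max_{F\in\mathcal S}\ \Bigl(F(x_{k+1})-\inf_D F\Bigr).
\end{equation}
For $\rho\ge1$ the function $(1-\rho)\xi-\log(1+\xi)$ has decrement $\rho$ at $\xi=0$ and is unbounded below, so every step leaves an infinite gap. We therefore assume $\rho<1$.

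\section{Solution using a comparison argument}\label{sec:solution}

In \cite{IH,H} the function is followed along the segment between the two iterates. Problem \eqref{minmax} involves a third point $z$, with which $x_{k+1}$ is compared, and we shall work on the triangle spanned by the three points. We construct a candidate upper bound at the points of this triangle and verify it where it is smallest, as in comparison principles for Hamilton--Jacobi equations.

\subsection{Auxiliary problem statement}

We need two standard facts. Firstly, a symmetric trilinear form on a Euclidean space attains its norm on the diagonal, see \cite[Lemma 5.1.2]{Nesterov18}. Hence if \eqref{sc} holds with the constant $2\kappa$ in place of $2$, then
\begin{equation}\label{polar}
 |F'''(w)[h_1,h_2,h_3]|\le2\kappa\,\|h_1\|_w\|h_2\|_w\|h_3\|_w,\qquad w\in D.
\end{equation}
Secondly, if $w,w+h\in D$ and $h\ne0$, then by \eqref{sc} the function $\tau\mapsto1/\|h\|_{w+\tau h}$ is $1$-Lipschitz on $[0,1]$. Integrating the resulting bounds on the second derivative twice, we get
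\begin{equation}\label{values}
 \omega(\|h\|_w)\le F(w+h)-F(w)-\langle F'(w),h\rangle\le\omega_*(\|h\|_w),
\end{equation}
where the upper bound requires $\|h\|_w<1$.

Now fix $x,y,z\in D$, and suppose that
\begin{equation}\label{hyp}
 \|y-x\|_x<1,\qquad r:=\|F'(x)+F''(x)(y-x)\|_x^*-\langle F'(x),y-x\rangle<1 .
\end{equation}
Our goal is the inequality
\begin{equation}\label{goal}
 F(y)-F(z)\le\omega_*(r).
\end{equation}
We may assume that \eqref{polar} holds with some $\kappa<1$. Indeed, for $\lambda>1$ the function $\lambda F$ satisfies \eqref{polar}, in its own local norms, with $\kappa=\lambda^{-1/2}$. It satisfies \eqref{hyp} if $\lambda$ is close to $1$, and both sides of \eqref{goal} are continuous in $\lambda$.

For $w\in D$ and $s\in\R^n$ put
\[
 p=y-w,\qquad q=F'(w)-s+F''(w)p,\qquad \eta=\|q\|_w^*,\qquad v=2p-(F''(w))^{-1}q,
\]
and define
\begin{equation}\label{defR}
 R(w,s)=\eta-\langle F'(w)-s,p\rangle .
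\end{equation}
This is the quantity $r$, computed for the function $F-\langle s,\cdot\rangle$ with $w$ in place of $x$. In particular, $R(x,0)=r$. (For $n=1$ the difference $1-R$ is the first integral of the bang-bang trajectories in \cite[Section 2]{H}.) Substituting $F'(w)-s=q-F''(w)p$, we obtain two further expressions,
\begin{equation}\label{formsR}
 R=\eta-\langle q,p\rangle+\|p\|_w^2=\eta-\tfrac14\eta^2+\tfrac14\|v\|_w^2 .
\end{equation}
The first of them yields
\begin{equation}\label{lowerR}
 R\ge(1-\|p\|_w)\,\eta+\|p\|_w^2 .
\end{equation}

Let $T\subset D$ be the convex hull of $x,y,z$, and let
\[
 \mathcal A=\{(w,s)\in T\times\R^n:\ \|p\|_w<1,\ R(w,s)<1\}.
\]
This set is open in $T\times\R^n$, and it contains $(x,0)$ by \eqref{hyp}. We arrive at the auxiliary problem
\begin{equation}\label{aux}
 B(w,s):=\omega_*(R(w,s))+\langle s,y-z\rangle\ \to\ \min,\qquad (w,s)\in\mathcal A .
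\end{equation}
Since $B(x,0)=\omega_*(r)$, it suffices to show that the optimal value of \eqref{aux} is at least $F(y)-F(z)$.

\subsection{Solution of the auxiliary problem}

We first check that the minimum is attained. By \eqref{lowerR}, on $\mathcal A$ we have
\begin{equation}\label{eta}
 0\le R<1,\qquad \eta<1+\|p\|_w<2 .
\end{equation}
As $T$ is compact, it follows that $\mathcal A$ is bounded. At a limit point of $\mathcal A$ which does not belong to $\mathcal A$ we have $R=1$ or $\|p\|_w=1$, and by \eqref{lowerR} the second equality implies the first. So $B$ tends to $+\infty$ at every such point, and \eqref{aux} has a minimizer. From now on $(w,s)$ denotes this minimizer. Derivatives of $F$ and norms are taken at $w$ unless indicated otherwise.

Next we vary $w$ in the direction $v$, keeping $s$ fixed. A dot denotes the derivative along $w+\tau v$ at $\tau=0$. We have $\dot p=-v$, and hence
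\[
 \dot q=F'''[v,p,\cdot],\qquad
 \frac{d}{d\tau}\langle F'-s,p\rangle=\langle F''p-(F'-s),v\rangle=\langle 2F''p-q,v\rangle=\|v\|^2 .
\]
Suppose that $q\ne0$, and let $e=(F'')^{-1}q/\eta$. Then $\|e\|=1$ and $v=2p-\eta e$. Differentiating $\eta^2=\langle q,(F'')^{-1}q\rangle$ and using \eqref{polar}, we get
\[
 \dot\eta=F'''[v,p,e]-\tfrac{\eta}{2}F'''[v,e,e]=\tfrac12F'''[v,v,e]\le\kappa\|v\|^2 .
\]
If $q=0$, then $v=2p$, and the right derivative of $\eta$ equals
\[
 \|\dot q\|^*=\tfrac12\|F'''[v,v,\cdot]\|^*\le\kappa\|v\|^2 .
\]
In both cases \eqref{defR} gives
\begin{equation}\label{descent}
 R(w+\tau v,s)\le R(w,s)-(1-\kappa)\|v\|^2\,\tau+o(\tau),\qquad\tau\downarrow0 .
\end{equation}

The key point is that the direction $v$ does not lead out of the triangle. For $q=0$ this is clear, since $v=2(y-w)$. For $q\ne0$ we use optimality with respect to $s$. In this case $R>0$ by \eqref{lowerR}, and $R$ is differentiable in $s$ with gradient $p-e$. Therefore
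\begin{equation}\label{stationary}
 y-z=c\,(e-p),\qquad c=\omega_*'(R)=\frac{R}{1-R}>0 .
\end{equation}
We solve \eqref{stationary} for $e$ and insert the result in $v=2p-\eta e$. Since $y-z=p-(z-w)$ and $1+\frac1c=\frac1R$, we obtain
\[
 v=\Bigl(2-\frac{\eta}{R}\Bigr)(y-w)+\frac{\eta}{c}\,(z-w).
\]
By \eqref{formsR} and \eqref{eta} we have $R\ge\eta(1-\frac\eta4)\ge\frac\eta2$, so both coefficients are nonnegative.

Thus in either case $w+\tau v\in T$, and hence $(w+\tau v,s)\in\mathcal A$, for small $\tau>0$. The function $\omega_*$ is strictly increasing on $[0,1)$. If $v$ were nonzero, then \eqref{descent} would contradict the minimality of $B(w,s)$. We conclude that
\begin{equation}\label{vzero}
 v=0,\qquad\text{that is,}\qquad F'(w)-s=F''(w)(y-w).
\end{equation}

It remains to evaluate $B$. If $q=0$, then \eqref{vzero} gives $w=y$, $s=F'(y)$ and $R=0$. By convexity,
\[
 B(w,s)=\langle F'(y),y-z\rangle\ge F(y)-F(z).
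\]
Let $q\ne0$, and put $a=\eta/2\in(0,1)$. From $v=0$ we get $p=ae$, $\langle F'-s,e\rangle=a$ and $R=2a-a^2$. Then \eqref{stationary} becomes $y-z=\frac{2a-a^2}{1-a}\,e$. So the three points $z,w,y$ are collinear:
\[
 y=w+ae,\qquad z=w-be,\qquad b=\frac{a}{1-a}.
\]
We apply the upper bound in \eqref{values} to $y$ and the lower bound to $z$. Since $\omega(b)=b+\log(1-a)$ and $ab-b=-a$, this yields
\begin{align*}
 F(y)-F(z)-\langle s,y-z\rangle&\le a(a+b)+\omega_*(a)-\omega(b)\\
 &=a^2-2a-2\log(1-a)=\omega_*(R).
\end{align*}
Again $B(w,s)\ge F(y)-F(z)$, and \eqref{goal} follows. As $z$ was arbitrary, we have proved the following result.

\begin{theorem}\label{thm:general}
Let $F$ be self-concordant on $D$, and let $x,y\in D$ satisfy $\|y-x\|_x<1$. If
\[
 r=\|F'(x)+F''(x)(y-x)\|_x^*-\langle F'(x),y-x\rangle
\]
is smaller than $1$, then $r\ge0$ and $F(y)-\inf_DF\le\omega_*(r)$.
\end{theorem}

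For $y=x$ this is the classical bound on the gap by the decrement. For $F'(x)=0$ it is the upper bound in \eqref{values}. Equation \eqref{vzero} is an affine analogue of the equation of the Nesterov--Todd scaling point \cite{NT}. We recall the idea of viewing scaling points as nearest points on the graph of the gradient from work of Hildebrand on barriers which are not self-scaled. It motivated the construction, but is not used in the proof.

\subsection{Optimal step length}

We now take $x=x_k$ and $y=x_{k+1}$ from \eqref{step}. Then $\|y-x\|_x=\gamma\rho<1$ and
\begin{equation}\label{rgamma}
 r=|1-\gamma|\rho+\gamma\rho^2=1-\min_{u=\pm1}(1+u\rho)(1-u\gamma\rho)<1 .
\end{equation}
By Theorem \ref{thm:general} the gap is at most $\omega_*(r)$.

For the reverse inequality consider the two strongly self-concordant functions
\[
 F_u(\xi)=-\rho\,\xi_1+\omega_*(u\xi_1)+\tfrac12\sum_{i=2}^n\xi_i^2,\qquad u=\pm1,
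\]
with domains $\{\xi\in\R^n:u\xi_1<1\}$. At $x_k=0$ both have value $0$, gradient $-\rho e_1$ and Hessian $I$, so that $x_{k+1}=\gamma\rho\,e_1$. The minimizer of $F_u$ is $\frac{\rho}{1+u\rho}\,e_1$, and
\begin{equation}\label{gapu}
 F_u(\xi)-\min F_u=\omega_*\bigl(1-(1+u\rho)(1-u\xi_1)\bigr)+\tfrac12\sum_{i=2}^n\xi_i^2 .
\end{equation}
Comparing with \eqref{rgamma}, we see that the value $\omega_*(r)$ is attained by $F_{-1}$ if $\gamma\le1$, and by $F_1$ if $\gamma\ge1$.

These functions also rule out steps in other directions. For every $\xi$, the larger of the two arguments of $\omega_*$ in \eqref{gapu} is
\[
 |\xi_1-\rho|+\rho\,\xi_1\ \ge\ \rho^2+(1-\rho)|\xi_1-\rho| .
\]
Hence any point $\xi\ne\rho e_1$ either lies outside one of the two domains, or has a gap larger than $\omega_*(\rho^2)$ for one of the two functions. This completes the solution of \eqref{minmax}.

\begin{theorem}\label{thm:step}
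Let $n\ge1$, $0<\rho<1$ and $0<\gamma<1/\rho$. Then
\[
 \max_{F\in\mathcal S}\Bigl(F(x_{k+1})-\inf_DF\Bigr)=\omega_*\bigl(|1-\gamma|\rho+\gamma\rho^2\bigr),
\]
and the maximum is attained by a strongly self-concordant function. The unique optimal step length is $\gamma^\star=1$, for which
\[
 F(x_{k+1})-\inf_DF\le-\rho^2-\log(1-\rho^2).
\]
No rule which chooses $x_{k+1}$ from $F(x_k)$, $F'(x_k)$ and $F''(x_k)$ has a better guarantee.
\end{theorem}

The step length $\frac1{1+\rho}$ has the worst-case gap $\omega_*\bigl(\frac{2\rho^2}{1+\rho}\bigr)$, which for small $\rho$ is about four times the optimal one. On the other hand, the guaranteed decrease $\gamma\rho^2-\omega_*(\gamma\rho)$ from \cite{IH} is strictly concave in $\gamma$ with maximizer $\frac1{1+\rho}$, and for $\rho>0.684$ the full step may increase $F$. The step lengths that cannot be improved in one criterion without a loss in the other therefore form the interval $[\frac1{1+\rho},1]$.

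\section{Applications}\label{sec:applications}

\subsection{Function values and composite problems}

Let $F$ be strongly self-concordant, and put $\Delta_k=F(x_k)-\inf F$. The step of length $\frac1{1+\rho}$ decreases $F$ by at least $\omega(\rho)$, by \eqref{values}. Hence $\rho\le\omega^{-1}(\Delta_k)$, where $\omega^{-1}$ is the inverse of $\omega$ on $[0,\infty)$. By \eqref{gapu}, equality holds for $F_1$ at the origin. Since $F_1$ is also extremal for the full step, Theorem \ref{thm:step} gives the exact one-step behaviour of Newton's method in terms of function values alone.

\begin{corollary}
If $F$ is strongly self-concordant and $\Delta_k<1-\log2$, then after a full Newton step
\[
 \Delta_{k+1}\le\omega_*\bigl((\omega^{-1}(\Delta_k))^2\bigr).
\]
For every such value of $\Delta_k$ the bound is attained.
\end{corollary}

Now let $F$ be self-concordant, let $x,y\in D$ with $\|y-x\|_x<1$, and put $s=F'(x)+F''(x)(y-x)$. For the function $F-\langle s,\cdot\rangle$ we have $r=\|y-x\|_x^2$. Thus Theorem \ref{thm:general} yields
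\begin{equation}\label{three}
 F(y)-F(z)-\langle s,y-z\rangle\le\omega_*(\|y-x\|_x^2),\qquad z\in D .
\end{equation}
This covers the proximal Newton step \cite{TKC}. Indeed, let $\psi$ be a proper closed convex function, and let $y$ minimize $\langle F'(x),\cdot\rangle+\frac12\|\cdot-x\|_x^2+\psi$. Then $-s\in\partial\psi(y)$, so that $\psi(y)-\psi(z)\le-\langle s,y-z\rangle$. Adding this to \eqref{three}, we obtain the following.

\begin{corollary}
If the proximal Newton point $y$ lies in $D$ and $\|y-x\|_x<1$, then
\[
 (F+\psi)(y)-\inf_D(F+\psi)\le\omega_*(\|y-x\|_x^2).
\]
\end{corollary}

Inequality \eqref{three} in fact characterizes self-concordance among $C^3$ functions with positive definite Hessian. To see this, let $\|h\|_x=1$ and $u=\frac12F'''(x)[h,h,h]$, and take $y=x+\tau h$, $z=y-u\tau^2h$. Then $\langle F'(y)-s,h\rangle=u\tau^2+o(\tau^2)$ as $\tau\to0$. The left-hand side of \eqref{three} equals $\frac12u^2\tau^4+o(\tau^4)$, and the right-hand side equals $\frac12\tau^4+o(\tau^4)$. Hence $|u|\le1$, which is \eqref{sc}.

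\subsection{The predictor step in conic programming}

Let $K\subset\R^n$ be a closed convex pointed cone with nonempty interior. Let $F$ be strongly self-concordant on $\operatorname{int}K$, with $F(\tau x)=F(x)-\nu\log\tau$ for $\tau>0$. It is known \cite[Chapter 2]{NN} that $\nu\ge1$ and $F'(w)=-F''(w)w$. Moreover, the dual barrier $F_*(s)=\sup_x(-\langle s,x\rangle-F(x))$ is finite exactly on $\operatorname{int}K^*$ and has the same homogeneity. The distance of a primal-dual pair from the central path is measured by
\[
 \Omega(x,s)=F(x)+F_*(s)+\nu\log\frac{\langle s,x\rangle}{\nu}+\nu ,
\]
which does not change if $x$ or $s$ is multiplied by a positive number.

We consider the affine-scaling step of \cite{NT}, which was carried over to general cones in \cite{Nesterov06}. Let $x\in\operatorname{int}K$, $s\in\operatorname{int}K^*$ and $\mu=\langle s,x\rangle/\nu$. Let $w\in\operatorname{int}K$ be a scaling point, that is, $s=\mu F''(w)x$, and put $\beta=\|x-w\|_w$. On the central path we have $s=-\mu F'(x)$, so we may take $w=x$ and $\beta=0$. If $L$ is the linear subspace of primal feasible directions, then the direction is defined by
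\[
 \Delta x\in L,\qquad\Delta s\in L^\perp,\qquad \Delta s+\mu F''(w)\Delta x=-s .
\]
A step of length $\alpha\in[0,1)$ multiplies the duality gap $\langle s,x\rangle$ by $1-\alpha$. Put $\theta=\frac{\alpha}{2-\alpha}$, and suppose that $\beta+\theta\sqrt\nu<1$.

Rescaling $s$, we may assume $\mu=1$. Write $H=F''(w)$ and $d=x+2\Delta x$. Then $\|x\|_w^2=\nu$ and $H(x+\Delta x)=-\Delta s$, so $\|d\|_w^2=\nu-4\langle\Delta s,\Delta x\rangle=\nu$. The new pair is
\[
 (x+\alpha\Delta x,\ s+\alpha\Delta s)=\bigl(1-\tfrac\alpha2\bigr)(y,\tilde s),\qquad y=x+\theta d,\quad\tilde s=H(x-\theta d).
\]
Since $\|y-w\|_w\le\beta+\theta\sqrt\nu<1$, we have $y\in\operatorname{int}K$. We apply Theorem \ref{thm:general} to the function $F+\langle\tilde s,\cdot\rangle$ and the points $w,y$. In the notation of \eqref{formsR},
\[
 p=(x-w)+\theta d,\qquad q=-Hw+\tilde s+Hp=2H(x-w).
\]
The mixed terms in the first expression in \eqref{formsR} cancel, and
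\[
 r=2\beta-\beta^2+\nu\theta^2<1 .
\]
The theorem gives $F(y)+\langle\tilde s,y\rangle+F_*(\tilde s)\le\omega_*(r)$, and in particular $\tilde s\in\operatorname{int}K^*$. Using $\langle\tilde s,y\rangle=\nu(1-\theta^2)$, we get $\Omega(y,\tilde s)\le\omega_*(r)-\nu\,\omega_*(\theta^2)$.

For $\beta=0$ and integer $\nu$ this bound is attained by a linear program. Take $K=\R^\nu_+$, $F(x)=-\sum_i\log x_i$, and let $x=s=w$ be the all-ones vector $\mathbf 1$. If $L$ is spanned by $\sqrt\nu\,e_1-\mathbf 1$, then
\[
 \Delta x=\tfrac12(\sqrt\nu\,e_1-\mathbf 1),\qquad \Delta s=-\tfrac12(\sqrt\nu\,e_1+\mathbf 1),\qquad d=\sqrt\nu\,e_1 .
\]
Thus $y_1\tilde s_1=1-\nu\theta^2$, and $y_i\tilde s_i=1$ for $i\ge2$. It follows that
\[
 \Omega(y,\tilde s)=\nu\log(1-\theta^2)-\log(1-\nu\theta^2)=\omega_*(\nu\theta^2)-\nu\,\omega_*(\theta^2).
\]
We have proved the following result.

\begin{theorem}
Let $\alpha\in[0,1)$, $\theta=\frac\alpha{2-\alpha}$ and $\beta+\theta\sqrt\nu<1$. Then the affine-scaling step of length $\alpha$ stays in $\operatorname{int}K\times\operatorname{int}K^*$, and
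\[
 \Omega(x+\alpha\Delta x,\ s+\alpha\Delta s)\le\omega_*(2\beta-\beta^2+\nu\theta^2)-\nu\,\omega_*(\theta^2).
\]
For $\beta=0$ and integer $\nu$, equality holds for a suitable problem over the orthant $\R^\nu_+$, simultaneously for all $\alpha<\frac{2}{1+\sqrt\nu}$.
\end{theorem}

Estimating $F$ and $F_*$ separately by \eqref{values} would give, for $\beta=0$ and $t=\theta\sqrt\nu$, the term $2\omega_*(t)-t^2$ in place of $\omega_*(t^2)$. The theorem shows that the distance $\Omega$ grows only to fourth order in the step length, and that its worst case over all cones and barriers with parameter $\nu$ is that of linear programming.

\end{document}
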